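# A NOTE ON THE BOOTSTRAP VARIANCE OF THE SAMPLE MEDIAN

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) proved that the bootstrap estimator of the asymptotic variance of the sample median is strongly consistent for independent, identically distributed observations, provided that the distribution function has a positive continuous derivative near the median and $E|X_1|^\alpha<\infty$ for some $\alpha>0$. We give a short, self-contained proof, which compares the bootstrap median with a nearly linear function of a beta random variable. It needs no central limit theorem, no Bahadur-type estimate and no uniform integrability argument. Under the same smoothness assumption, a few more lines show that strong consistency holds if and only if $\log|X_1|/\log\log|X_1|$ is integrable over $\{|X_1|\ge e^e\}$.

*AMS subject classifications.* Primary 62E20; secondary 62G05, 62G09.

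*Key words and phrases.* Bootstrap, median, variance estimation, histogram, strong consistency.

## 1. Introduction and notation.

Let $X_1,X_2,\dots$ be independent with common distribution function $F$ and median $\mu=\inf\{t: F(t)\ge \frac12\}$. Our standing assumption is that

$$F \text{ has a positive and continuous derivative } f \text{ in a neighborhood of } \mu. \tag{1.1}$$

In particular, $F(\mu)=\frac12$. The sample median $m_n$ is the $k$th smallest of $X_1,\dots,X_n$, where $k=\lceil n/2\rceil$. (The convention $k=\lfloor n/2\rfloor+1$ requires no change below.) Let $m_n^*$ be the $k$th smallest of $n$ draws made with replacement from $X_1,\dots,X_n$. We write $P_*$, $E_*$, $V_*$ and $\mathrm{sd}_*$ for probability, expectation, variance and standard deviation given the data. Efron's (1979) bootstrap estimates the asymptotic variance $\sigma^2=1/(4f^2(\mu))$ of $\sqrt n(m_n-\mu)$ by

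$$\hat\sigma_n^2=V_*[\sqrt n(m_n^*-m_n)]=nV_*(m_n^*).$$

Ghosh, Parr, Singh and Babu (1984) showed that $\hat\sigma_n^2\to\sigma^2$ almost surely (a.s.) when some absolute moment of positive order is finite, and that some restriction on the tails is unavoidable. Their proof starts from the almost sure bootstrap central limit theorem (Bickel and Freedman, 1981; Singh, 1981) and then establishes uniform integrability. The latter step uses an oscillation lemma of Bahadur (1966), an almost sure rate for $m_n-\mu$, a fourth moment bound on one range of deviations, and an exponential inequality on another. Banerjee and Chakrabarty (2025) follow the same plan for resamples of size $o(n)$. Babu (1986) weakened the moment condition (as we recall it, to $E\log(1+|X_1|)<\infty$), and Hall and Martin (1988) studied the exact rate of convergence. We have not been able to consult the full texts of these last two papers.

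Our proof computes the variance directly. Let $F_n$ be the empirical distribution function, and put $Q_n(u)=\inf\{t:F_n(t)\ge u\}$ for $0<u\le1$, so that

$$Q_n(u)\le t \iff u\le F_n(t). \tag{1.2}$$

The resample can be generated as $Q_n(U_1),\dots,Q_n(U_n)$, where the $U_i$ are independent, uniform on $(0,1)$, and independent of the data. Since $Q_n$ is nondecreasing,

$$m_n^*=Q_n(B_n),$$

where $B_n$ is the $k$th smallest of the $U_i$. This variable has the beta distribution with parameters $k$ and $n+1-k$, and so

$$n\operatorname{Var}(B_n)=\frac{nk(n+1-k)}{(n+1)^2(n+2)}\to\frac14. \tag{1.3}$$

If $Q_n$ were linear with slope $1/f(\mu)$, the theorem would be just (1.3). We therefore replace $Q_n$, near the median, by the quantile function of a histogram with cell width of order $n^{-2/3}$. The cells are wide enough for all the slopes to be close to $1/f(\mu)$, and narrow enough for the replacement to be negligible on the scale $n^{-1/2}$.

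The individual ingredients are classical. The beta representation underlies the exact formulas of Maritz and Jarrett (1978) and Efron (1979). Controlling a histogram by a binomial inequality and the Borel–Cantelli lemma is routine in density estimation. As in Ghosh et al. (1984), the moment condition serves only to bound the largest observation. What we have not seen elsewhere is the direct comparison of variances through the slopes of the histogram quantile function.

## 2. The main result.

We need two standard facts, and we prove both. The first is a form of the inequality of Chernoff (1952).

**LEMMA 1.** *If $S$ is binomial with $ES\le\nu$, and $0<t\le\nu$, then $P(|S-ES|\ge t)\le 2\exp(-t^2/(4\nu))$.*

PROOF. For $|\lambda|\le1$, the inequalities $1+x\le e^x$ and $e^\lambda-1-\lambda\le\lambda^2$ give

$$Ee^{\lambda(S-ES)}\le\exp\{(e^\lambda-1-\lambda)ES\}\le e^{\nu\lambda^2}.$$

Apply Markov's inequality with $\lambda=\pm t/(2\nu)$. ∎

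**LEMMA 2.** *Let $B$ be a bounded random variable and $0\le a\le b$. If $a|u-v|\le|g(u)-g(v)|\le b|u-v|$ for all $u,v$, then $a\,\mathrm{sd}(B)\le \mathrm{sd}(g(B))\le b\,\mathrm{sd}(B)$.*

PROOF. If $B'$ is an independent copy of $B$, then $2\operatorname{Var}(B)=E(B-B')^2$ and $2\operatorname{Var}(g(B))=E(g(B)-g(B'))^2$. ∎

**THEOREM 1** (Ghosh, Parr, Singh and Babu, 1984). *Let $X_1,X_2,\dots$ be iid, let (1.1) hold, and suppose that $E|X_1|^\alpha<\infty$ for some $\alpha>0$. Then $\hat\sigma_n^2\to 1/(4f^2(\mu))$ a.s.*

PROOF. Replacing $X_i$ by $f(\mu)(X_i-\mu)$, we may assume that $\mu=0$ and $f(0)=1$. We must then show that $\hat\sigma_n\to\frac12$ a.s. Fix $\varepsilon\in(0,\frac12)$, and choose $\delta\in(0,1)$ with $|f-1|\le\varepsilon$ on $[-\delta,\delta]$.

*The histogram.* Divide $(-\delta,\delta]$ into $N=\lceil n^{2/3}\rceil$ cells $(x_{j-1},x_j]$ of equal length $h=2\delta/N$. The number of observations in a cell is binomial, with mean between $(1-\varepsilon)nh$ and $(1+\varepsilon)nh$. By Lemma 1 with $\nu=2nh$, the probability that some cell count differs from its mean by $\varepsilon nh$ or more is at most $2N\exp(-\varepsilon^2nh/8)$. This is summable in $n$, because $nh\sim2\delta n^{1/3}$. By the Borel–Cantelli lemma, a.s. for all large $n$,

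$$(1-2\varepsilon)h\le F_n(x_j)-F_n(x_{j-1})\le(1+2\varepsilon)h,\qquad j=1,\dots,N.$$

For such $n$, let $g_n$ be the function whose graph joins the points $(F_n(x_j),x_j)$, $0\le j\le N$, by line segments and continues with slope 1 at both ends. All its slopes lie between $1/(1+2\varepsilon)$ and $1/(1-2\varepsilon)$. Lemma 2 therefore gives

$$\frac{\mathrm{sd}(B_n)}{1+2\varepsilon}\le \mathrm{sd}_*(g_n(B_n))\le\frac{\mathrm{sd}(B_n)}{1-2\varepsilon}. \tag{2.1}$$

*The error of replacement.* If $m_n^*=Q_n(B_n)$ lies in the cell $(x_{j-1},x_j]$, then $F_n(x_{j-1})<B_n\le F_n(x_j)$ by (1.2). Thus $g_n(B_n)$ lies in the same cell, and $|m_n^*-g_n(B_n)|\le h$. In every case $|g_n(B_n)|\le\delta+1<2$. Hence

$$nE_*[m_n^*-g_n(B_n)]^2\le nh^2+R_n,\qquad R_n=nE_*\big[(|m_n^*|+2)^2\,I(m_n^*\notin(-\delta,\delta])\big]. \tag{2.2}$$

Here $nh^2\to0$, and we now show that $R_n\to0$ a.s.

The numbers $S_-$ and $S_+$ of resampled values not exceeding $-\delta$ and $\delta$ are conditionally binomial, with means $nF_n(-\delta)$ and $nF_n(\delta)$. We have $F(-\delta)<\frac12-\frac\delta2$ and $F(\delta)>\frac12+\frac\delta2$. Since $k/n\to\frac12$, the strong law shows that, a.s. for large $n$, these means are at most $k-n\delta/2$ and at least $k+n\delta/2$, respectively. By Lemma 1 with $\nu=n$,

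$$P_*(m_n^*\notin(-\delta,\delta])=P_*(S_-\ge k)+P_*(S_+<k)\le4e^{-n\delta^2/16}. \tag{2.3}$$

Moreover, $|m_n^*|\le M_n=\max_{i\le n}|X_i|$, and $M_n^\alpha\le\sum_{i\le n}|X_i|^\alpha=O(n)$ a.s. by the strong law. Thus $R_n\le4n(M_n+2)^2e^{-n\delta^2/16}\to0$ a.s.

*Conclusion.* By (2.2) and the triangle inequality for standard deviations, $\hat\sigma_n-\sqrt n\,\mathrm{sd}_*(g_n(B_n))\to0$ a.s. Together with (2.1) and (1.3), this yields

$$\frac1{2(1+2\varepsilon)}\le\liminf\hat\sigma_n\le\limsup\hat\sigma_n\le\frac1{2(1-2\varepsilon)}\quad\text{a.s.}$$

Let $\varepsilon\to0$ along a sequence. ∎

## 3. Some remarks.

The proof of Theorem 1 is now complete, and nothing in this section is needed for it.

The moment condition was used only to show that $R_n\to0$, and a closer look at this term gives the exact tail condition. Banerjee and Chakrabarty (2025, Section 4.1) list the description of the tails for which the estimator fails as an open question, even for resamples of size $n$. The next result answers it for that resample size and for almost sure convergence. Define the nondecreasing function

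$$\psi(x)=\frac{\log x}{\log\log x}\quad (x\ge e^e),\qquad \psi(x)=e\quad(0\le x<e^e).$$

**THEOREM 2.** *Let $X_1,X_2,\dots$ be iid and let (1.1) hold. If $E\psi(|X_1|)<\infty$, then $\hat\sigma_n^2\to1/(4f^2(\mu))$ a.s. If $E\psi(|X_1|)=\infty$, then $\limsup\hat\sigma_n^2=\infty$ a.s.*

PROOF. Suppose first that $E\psi(|X_1|)<\infty$. This condition is unaffected by changes of location and scale, so it suffices to show that $R_n\to0$ a.s. in the preceding proof. By (2.3), the event $|m_n^*|\le e^{\sqrt n}$ contributes at most $4n(e^{\sqrt n}+2)^2e^{-n\delta^2/16}$ to $R_n$, and this tends to zero.

Let $q_n$ be the proportion of $X_1,\dots,X_n$ exceeding $e^{\sqrt n}$ in absolute value. For large $n$ we have $\psi(e^{\sqrt n})=2\sqrt n/\log n$, and

$$q_n\,\psi(e^{\sqrt n})\le n^{-1}\sum_{i\le n}\psi(|X_i|)=O(1)\quad\text{a.s.}$$

Hence $q_n\le n^{-1/3}$ for large $n$, a.s. If $|m_n^*|>e^{\sqrt n}$, then at least $n/2$ of the draws exceed $e^{\sqrt n}$ in absolute value. A union bound over the subsets of $\lceil n/2\rceil$ draws gives

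$$P_*(|m_n^*|>e^{\sqrt n})\le2^nq_n^{n/2}\le2^nn^{-n/6}.$$

The strong law also gives $\psi(|X_n|)/n\to0$, and hence $\psi(M_n)=o(n)$, a.s. Since $\psi(n^{n/24})\sim n/24$, it follows that $M_n\le n^{n/24}$ for large $n$, a.s. The remaining contribution to $R_n$ is therefore at most $n(n^{n/24}+2)^2\,2^nn^{-n/6}$, which tends to zero.

Suppose next that $E\psi(|X_1|)=\infty$, so that $\sum_nP(\psi(|X_n|)>2n)=\infty$. Since $\psi(n^{2n})\le2n$ for $n\ge2$, the second Borel–Cantelli lemma shows that $|X_n|>n^{2n}$ infinitely often, a.s. As in the counterexample of Ghosh et al. (1984), we use the fact that a resample repeats one specified observation $n$ times with probability $n^{-n}$. Let $m_n^{**}$ be the median of a second, conditionally independent resample. With probability $2n^{-2n}$, one of the two resamples draws only $X_1$ and the other only $X_n$. Thus

$$\hat\sigma_n^2=\frac n2E_*(m_n^*-m_n^{**})^2\ge n^{1-2n}(X_n-X_1)^2.$$

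The right side tends to infinity along the indices for which $|X_n|>n^{2n}$. ∎

The proof of Theorem 1 also covers the bootstrap mean squared error about $m_n$. In the normalization of that proof, $m_n=Q_n(k/n)$ lies in $(-\delta,\delta]$ for large $n$, a.s., so that $|m_n-g_n(k/n)|\le h$. The slopes of $g_n$ differ from 1 by at most $2\varepsilon/(1-2\varepsilon)$. Also $nE(B_n-k/n)^2\to\frac14$, by (1.3) and $EB_n=k/(n+1)$. Combining these facts with (2.2), letting $\varepsilon\to0$, and returning to the original scale, we obtain

$$nE_*\Big[m_n^*-m_n-\frac{B_n-k/n}{f(\mu)}\Big]^2\to0\quad\text{a.s.}$$

whenever (1.1) holds and $E\psi(|X_1|)<\infty$. In particular, $nE_*(m_n^*-m_n)^2\to\sigma^2$ a.s. under these conditions.

Finally, the proof of Theorem 1 uses nothing about $k$ except the limit of $k/n$. Suppose that $k/n\to p\in(0,1)$, that $F(\mu)=p$, that (1.1) holds at this point $\mu$, and that $E|X_1|^\alpha<\infty$ for some $\alpha>0$. The limit in (1.3) becomes $p(1-p)$, and the same argument gives $nV_*(m_n^*)\to p(1-p)/f^2(\mu)$ a.s.
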